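# Deterministic Kernel Summaries from Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many data points a deterministic one-pass algorithm must store to summarize a stream of $n$ points under a bounded kernel. For approximating the kernel mean to error $\varepsilon$, the answer is $\Theta(\varepsilon^{-2}\log^2(\varepsilon^2n))$. For a Nyström approximation with spectral error $\varepsilon n$, it is $\Theta(\varepsilon^{-1}\log^2(\varepsilon n))$. The upper bounds improve on merge-and-reduce. The lower bounds are, to our knowledge, the first that grow with $n$. They show that the Misra–Gries and Frequent Directions sketches, whose sizes do not depend on the stream length, have no analogue for general kernels.

## 1 Introduction

*Kernel methods* scale to large data by keeping a small subset of it. A weighted subset that preserves the kernel mean supports density estimation and quadrature (Chen et al., 2010). A subset of landmarks defines the Nyström approximation of the kernel matrix (Williams and Seeger, 2001). On a stream, reservoir sampling provides the first summary with $O(\varepsilon^{-2})$ points and the second with $O(\varepsilon^{-1}\log(1/\varepsilon))$ points (Vitter, 1985; Musco and Musco, 2017), however long the stream is.

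Two classical sketches achieve such a size without randomness, and therefore never fail. The algorithm of Misra and Gries (1982) solves the Nyström problem for the equality kernel with $1/\varepsilon$ points. Frequent Directions (Liberty, 2013) sketches arbitrary vectors with $O(1/\varepsilon)$ rows. However, its rows are linear combinations of the whole stream, and a kernel method cannot store them.

Does a deterministic summary of size independent of $n$ exist for every kernel? If not, what is the right dependence on $n$? The standard deterministic tool, *merge-and-reduce*, stores $O(\varepsilon^{-2}\log^3(\varepsilon^2n))$ points for the mean (see Karnin and Liberty, 2019). On the negative side, Ghashami and Phillips (2014) showed that the direct way of making Frequent Directions keep input rows fails, which leaves other algorithms open. The corresponding question for quantiles was settled by Greenwald and Khanna (2001) and Cormode and Veselý (2020).

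We settle it for kernels:

1. For the kernel mean (Section 3), $\Theta(\varepsilon^{-2}\log^2(\varepsilon^2n))$ stored points are necessary and sufficient. The same bound holds for Gaussian density estimation in high dimension and for covariance sketching.
2. For Nyström approximation (Section 4), $\Theta(\varepsilon^{-1}\log^2(\varepsilon n))$ stored points are necessary and sufficient.
3. The lower bounds for the mean and for Nyström approximation also hold for algorithms that read the coordinates of vectors in $\mathbb R^d$ and keep $o(d)$ bits besides their stored vectors (Appendix A).

**Technical Novelty:** A streaming algorithm sees only a chordal pattern of kernel entries. A hidden direction that is consistent with each memory state is therefore consistent with the whole run. We give each point a hidden coordinate that decreases with the logarithm of the time it stays in memory. To handle bursts of long-lived points, we measure time with a clock supplied by the minimax theorem.

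For the upper bounds, each merge keeps the points it has discarded for a while. Merges at lower levels look back at these points and steer against the error already made. The errors of different levels then add in squares, as independent errors would.

**Outline:** Section 2 defines the model. Sections 3 and 4 present the algorithms and the matching lower bounds. Appendix A treats explicit coordinates, Appendix B contains all proofs, and Appendix C discusses earlier work and the tools we borrow.

## 2 Problem Setting

**Notation:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ is the semidefinite order. For an index set $B$, $h_B$ is a subvector and $G_B$ is a principal submatrix. Logarithms are natural unless a base is shown.

**Problem Formulation:** Points $x_1,\dots,x_n$ arrive one per round. The kernel $\kappa$ is positive semidefinite with $\kappa(x,x)\le1$. We write $K_{st}=\kappa(x_s,x_t)=\langle\phi_s,\phi_t\rangle$, where the feature vectors $\phi_t$ lie in a Euclidean space and $\|\phi_t\|\le1$.

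A *summary* is a set $S\subseteq[n]$ with real weights $(w_s)_{s\in S}$. Its *mean error* is
$$\frac1n\Big\|\sum_{t=1}^n\phi_t-\sum_{s\in S}w_s\phi_s\Big\|.$$
Its *Nyström error* is
$$\frac1n\big\|K-K_{:,S}K_S^{+}K_{S,:}\big\|=\max\Big\{\frac1n\sum_{t=1}^n\langle u,\phi_t\rangle^2:\ \|u\|\le1,\ u\perp\phi_s\text{ for all }s\in S\Big\}.\tag{1}$$
The equality holds because the matrix on the left is the Gram matrix of the components of the $\phi_t$ orthogonal to $\{\phi_s\}_{s\in S}$.

**Limited Memory:** An algorithm with *budget* $m\ge1$ starts from $S_0=\emptyset$. In round $t$ it may evaluate the kernel on any pair of points in
$$B_t=S_{t-1}\cup\{t\}.$$
It then keeps a set $S_t\subseteq B_t$ with $|S_t|\le m$. The final summary is supported on $S_n$.

The algorithm is deterministic and knows $n$. Its decisions may be arbitrary functions of all kernel values seen so far. We charge only for stored points, so it can remember these values at no cost.

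## 3 Kernel Mean

We begin with the mean, where the role of looking back is easiest to see.

### 3.1 Algorithm

Both of our algorithms follow one schedule. They keep buffers $P_0,P_1,\dots$ of weighted points, and the summary is the union of the buffers. An arriving point enters $P_0$ with weight $1$. Rounds are grouped into *epochs* of length $b$.

At the end of epoch $k\ge1$, we run a *merge* $(j,k)$ for every level $j$ such that $2^j$ divides $k$, **from the highest level to the lowest**. The merge empties $P_j$, takes its contents as input, and appends a reweighted subset of them to $P_{j+1}$. Its entire input remains stored until the next merge of level $j$.

We use three further terms.

- The *window* of the merge $a=(j,k)$ is the dyadic interval $W_a=\{k,\dots,k+2^j-1\}$.
- The *ancestors* of $a$ are the merges whose windows strictly contain $W_a$.
- A *chain* is a merge together with all its ancestors.

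> **Algorithm 1 (HalveBack).** Set $L=\lceil\log_2(2+\varepsilon^2n)\rceil$ and $b=2\lceil4L/\varepsilon^2\rceil$. The merge $a=(j,k)$ proceeds as follows.
>
> 1. Set $Z_a\gets0$ and $v\gets\sum_{a'}Z_{a'}$, summing over the ancestors $a'$ of $a$.
> 2. Split the input into pairs. If its size is odd, first add a dummy zero vector.
> 3. For each pair in turn, name its members $\phi,\phi'$ so that $\langle v,\phi-\phi'\rangle\le0$. Output $\phi$ with weight $2^{j+1}$, unless it is the dummy. Add $\phi-\phi'$ to both $v$ and $Z_a$.

The vector $v$ is a combination of stored points, so Step 3 needs only kernel values. Ordinary merge-and-reduce starts each merge from $v=0$.

### 3.2 Main Results

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$. HalveBack stores $O(\varepsilon^{-2}\log^2(2+\varepsilon^2n))$ points. After every round $t\le n$, its weights are nonnegative and satisfy*
$$\Big\|\sum_{s\le t}\phi_s-\sum_sw_s\phi_s\Big\|\le\varepsilon t.$$

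*Proof Sketch.* The merge $a$ changes the weighted sum by $|W_a|Z_a$. We spread this error evenly over the window $W_a$, which lies in the future of the merge. Each epoch is then charged the sum of the vectors $Z$ along one chain. The greedy signs bound this sum by $\sqrt{2bL}$, whereas the triangle inequality gives only $L\sqrt{2b}$. Details are in Appendix B.2. ∎

For the lower bound, define
$$\gamma(n,m)=\frac{\log(n/(3m))}{2\sqrt{10\lceil\log_2n\rceil^2+24m}}.$$
If $n\ge9m$, then $\log(n/(3m))\ge\frac12\log(n/m)$ and $\lceil\log_2n\rceil^2=O(m+\log^2(n/m))$. Hence, for a universal constant $c>0$,
$$\gamma(n,m)\ge c\min\Big\{1,\frac{\log(n/m)}{\sqrt m}\Big\}.\tag{2}$$

**Theorem 3.2.** *Let $n\ge9m$. For every deterministic algorithm with budget $m$, there are unit vectors $u,\phi_1,\dots,\phi_n\in\mathbb R^{n+1}$ such that, on the stream $\phi_1,\dots,\phi_n$ with the linear kernel,*
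$$\langle u,\phi_s\rangle=0\ \text{ for all }s\in S_n,\qquad\frac1n\sum_{t=1}^n\langle u,\phi_t\rangle\ge\gamma(n,m).$$
*In particular, the mean error is at least $\gamma(n,m)$ for every choice of weights.*

*Proof Sketch.* We answer the algorithm from a fixed kernel that has correlations at every dyadic time scale, and record how long each point is kept. We then choose $\langle u,\phi_s\rangle$ proportional to $\log(n/\text{lifetime of }s)$, counting the lifetime of a survivor as $n$. This logarithm vanishes on the survivors. Its average is about $\log(n/m)$ or more, because the average lifetime is $O(m)$.

At a typical moment, the log-lifetime of a stored point is within $O(1)$ of its log-age. The dyadic correlations reproduce the log-ages with squared norm $O(\log^2n)$, and the $m$ individual corrections cost $O(m)$. A minimax argument passes from typical moments to all moments. A matrix completion then gives a single stream on which the algorithm behaves in the same way. Details are in Appendix B.3. ∎

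**Corollary 3.3.** *There is a constant $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $n\ge2/\varepsilon^2$, the least budget that solves each problem below on all streams is $\Theta(\varepsilon^{-2}\log^2(\varepsilon^2n))$.*

1. *Achieve mean error at most $\varepsilon$.*
2. *For $\kappa(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^{n+2}$, estimate $\frac1n\sum_t\kappa(x_t,y)$ within $\varepsilon$ at every query $y$. The estimate may be any function of the kernel values seen during the stream and those between $y$ and the stored points.*
3. *Output a matrix $\widetilde C$, with rows in the span of the stored features, such that $\|\sum_t\phi_t\phi_t^\top-\widetilde C\|\le\varepsilon n$.*

**Discussion:** Either randomness or unrestricted access to the data gives mean error $O(1/\sqrt m)$ with $m$ points. Giving up both costs a factor of $\log(n/m)$ in the error. Even a small constant error requires $\Omega(\log^2n)$ points. Frequent Directions meets the error bound of the third problem with $O(1/\varepsilon)$ rows, so forming new vectors is essential to its size being independent of $n$.

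## 4 Nyström Approximation

The third part of Corollary 3.3 already yields Nyström error $\varepsilon$, but with $\varepsilon^{-2}$ in the budget. To reach $\varepsilon^{-1}$, we replace the squared norm in HalveBack by a determinant.

### 4.1 Algorithm

Each merge now maintains a positive definite matrix $V$, inherited from its ancestors. It repeatedly selects the input direction that increases $\det V$ the most.

A single merge may select many points, and this creates a new difficulty. The determinant limits the total number selected along a chain, but the memory also holds outputs of merges outside the current chain. We therefore assign merges to *tiers*. A higher tier tolerates more error and selects fewer points, and it is used only when all lower tiers are crowded.

Call the merge $(j,k)$ *recent at* $\tau$ if $k\le\tau<k+4\cdot2^j$. Points with $\phi=0$ are ignored on arrival, and we write $\hat\phi=\phi/\|\phi\|$.

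> **Algorithm 2 (DetBack).** Set
> $$L=\lceil\log_2(2+\varepsilon n)\rceil,\quad b=\lceil2/\varepsilon\rceil,\quad\eta=\frac1{2L},\quad\lambda_i=\frac{2^i\varepsilon b}8,\quad M_i=\frac{80L^2}{2^i\varepsilon}.$$
> The merge $a=(j,k)$ proceeds as follows.
>
> 1. The *load* of tier $i$ is $\sum f_{a'}$, summed over earlier merges $a'$ of tier $i$ that have level at least $j$ and are recent at $k$. Assign $a$ to the least tier $i\ge0$ whose load is at most $16M_i$.
> 2. Set $V\gets\lambda_iI+\sum_{a'}Z_{a'}$, summing over the ancestors of tier $i$. Set $C_a\gets2^{-j}\sum_{\text{input}}w\phi\phi^\top$ and $r\gets\operatorname{tr}C_a$.
> 3. While $r>0$:
>    - Choose an input point maximizing $g=\hat\phi^\top V^{-1}\hat\phi$, or equivalently $\det(V+\hat\phi\hat\phi^\top)$.
>    - Let $\delta=\min\{r,\eta/(2g)\}$. Add $2^j\delta/\|\phi\|^2$ to the output weight of this point.
>    - Update $V\gets V+\delta\big(\hat\phi\hat\phi^\top-(1-\eta)C_a/\operatorname{tr}C_a\big)$ and $r\gets r-\delta$.
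> 4. Let $Z_a$ be the total change of $V$ in Step 3. Let $f_a$ be the number of *full* steps, meaning those with $\delta=\eta/(2g)$.

The matrix $V-\lambda_iI$ is supported on the span of the stored features. All steps can therefore be carried out from their Gram matrix.

### 4.2 Main Results

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$. DetBack stores $O(\varepsilon^{-1}\log^2(2+\varepsilon n))$ points. After every round $t\le n$, its weights are nonnegative and satisfy*
$$\sum_{s\le t}\phi_s\phi_s^\top\preceq2\sum_sw_s\phi_s\phi_s^\top+\varepsilon tI.$$
*By (1), its Nyström error is at most $\varepsilon$.*

*Proof Sketch.* The leverage $g$ of the chosen point is at least the average leverage of the input. Each full step therefore raises $\log\det V$ by $\Omega(\eta^2)$, while the trace of $V$ grows slowly. This bounds the number of selected points along a chain. Since $V$ stays positive definite, the errors along a chain are bounded too. Finally, tier $i+1$ covers at most a quarter as many epochs as tier $i$ and tolerates only twice the error, so the errors of the tiers form a geometric series. Details are in Appendix B.4. ∎

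**Theorem 4.2.** *If $n\ge9m$, every deterministic algorithm with budget $m$ has Nyström error at least $\gamma(n,m)^2$ on some stream. Consequently, for $\varepsilon$ below a universal constant and $n\ge2/\varepsilon$, the least budget that guarantees Nyström error $\varepsilon$ is $\Theta(\varepsilon^{-1}\log^2(\varepsilon n))$.*

## 5 Conclusions

We found the memory cost of deterministic one-pass kernel summaries up to constant factors. For both the mean and the Nyström approximation, the stream length enters through a squared logarithm. Natural next questions are the cost with several passes and the cost for a fixed smooth kernel in low dimension.

## Limitations

The hard streams are high-dimensional. Their dimension is about $n$ in the kernel model and exponential in $n$ in Appendix A, so they do not exclude better bounds for low-dimensional data. Our algorithms use an upper bound on $n$ and exact arithmetic. We have not optimized the constants or run experiments.

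## Appendix

## A Streams with Explicit Coordinates

For the linear kernel, an algorithm could inspect the coordinates of its vectors, for instance by hashing them to imitate random sampling. This does not help in the worst case.

A *row-selection algorithm* on $\mathbb R^d$ stores at most $m$ input vectors exactly, their indices, and a state of $\sigma$ bits. In round $t$, its new state and the set $S_t\subseteq B_t$ are arbitrary measurable functions of $t$, the old state, $B_t$, and the vectors $(\phi_s)_{s\in B_t}$.

**Theorem A.1.** *For every $n$ there is a number $d_0(n)$ with the following property. Let $n\ge9m$ and $d\ge d_0(n)(\sigma+1)$. For every row-selection algorithm on $\mathbb R^d$, there are a stream with $\|\phi_t\|\le1$ and a unit vector $u$, orthogonal to the final stored vectors, such that*
$$\frac1n\sum_t\langle u,\phi_t\rangle\ge\frac{\gamma(n,m)}4.$$

Thus the mean error is at least $\gamma/4$ and the Nyström error is at least $\gamma^2/16$. The proof is in Appendix B.6.

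## B Detailed Proofs

### B.1 Properties of the Schedule

In both algorithms, the number of levels at which merges occur is at most $\log_2(2n/b)\le L$.

**Lemma B.1.**

1. *The ancestors of a merge run before it, and their inputs are still stored when it runs.*
2. *For $j\ge1$, the input of a merge of level $j$ consists of the outputs of at most two merges of level $j-1$.*
3. *When exactly $\tau$ epochs have been processed, all but at most $2b$ stored points belong to outputs of merges that are recent at $\tau$. Each level has at most four such merges.*
4. *Suppose that $N\ge1$ epochs have been processed, and fix a level $j_0$. Let $\mathcal A$ be the set of merges run so far with level at least $j_0$, and let $\mathcal A_\tau=\{a\in\mathcal A:\tau\in W_a\}$. Every nonempty $\mathcal A_\tau$ is a chain, and*
$$\sum_{a\in\mathcal A}|W_a|Z_a=\sum_{\tau=1}^{2N-1}\ \sum_{a\in\mathcal A_\tau}Z_a.\tag{3}$$

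*Proof.* (1) An ancestor $(j',k')$ of $(j,k)$ has $j'>j$ and $k'\le k<k'+2^{j'}$. Higher levels run first within an epoch. So when $(j,k)$ starts, $(j',k')$ is the latest merge of level $j'$.

(2) The merge $(j,k)$ receives the outputs of $(j-1,k-2^{j-1})$ and, if it exists, of $(j-1,k-2^j)$.

(3) The buffer $P_0$ and the retained input of level $0$ hold at most $2b$ points. The output of $(j,k)$ becomes the input of a merge of level $j+1$ by epoch $k+2^{j+1}$. That input is released $2^{j+1}$ epochs later. The count of four follows because merges of level $j$ are $2^j$ epochs apart.

(4) Any two windows are nested or disjoint, and $\mathcal A$ is closed under taking ancestors. Hence a nonempty $\mathcal A_\tau$ consists of its lowest merge and all ancestors of that merge. Since $2^j\le k\le N$, every window lies in $[2N-1]$. Exchanging the order of summation gives (3). ∎

### B.2 Proof of Theorem 3.1

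By Lemma B.1(2) and induction on the level, every merge has at most $b$ input points and at most $b/2$ output points. By Lemma B.1(3), at most $2b+2bL$ points are stored. This is the claimed budget.

All points of $P_j$ have weight $2^j$. Processing a pair replaces $2^j(\phi+\phi')$ by $2^{j+1}\phi$, so the merge $a$ adds $|W_a|Z_a$ to the weighted sum of the summary. The choice of names gives
$$\|v+\phi-\phi'\|^2\le\|v\|^2+4.$$
Each merge starts from the sum of the vectors $Z$ of its ancestors and processes at most $b/2$ pairs. By induction down a chain, the sum of the vectors $Z$ over any chain has squared norm at most $2bL$.

Let $N=\lfloor t/b\rfloor$. If $N=0$, the summary is exact. Otherwise (3) with $j_0=0$ bounds the error by
$$2N\sqrt{2bL}=Nb\sqrt{8L/b}\le\varepsilon t.\qquad∎$$

### B.3 Proof of Theorem 3.2

**The reference kernel.** Let $D=\lceil\log_2n\rceil$. Consider the dyadic intervals $J=\{i2^j+1,\dots,(i+1)2^j\}$ contained in $[n-1]$. They have at most $D$ different lengths. For each $s\in[n]$, the binary expansion of $s-1$ partitions $[s-1]$ into a family $\mathcal D_s$ of at most $D$ such intervals.

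Take orthonormal vectors $e_\star$, $(e_J)_J$, and $(e'_s)_{s\in[n]}$, and define
$$\psi_s=\frac{e_\star}{\sqrt3}+\frac1{\sqrt{3D}}\sum_{J\in\mathcal D_s}e_J+\beta_se'_s,$$
where $\beta_s\ge1/\sqrt3$ is chosen so that $\|\psi_s\|=1$. The Gram matrix $G$ of these vectors satisfies $G\succeq I/3$.

A *storage pattern* is any sequence of sets with $S_0=\emptyset$, $S_t\subseteq B_t=S_{t-1}\cup\{t\}$, and $|S_t|\le m$. For such a pattern and $h\in\mathbb R^n$, put
$$Q_t(h)=h_{B_t}^\top G_{B_t}^{-1}h_{B_t}=\min\big\{\|v\|^2:\ \langle v,\psi_s\rangle=h_s\text{ for all }s\in B_t\big\}.$$

**Lemma B.2.** *For every storage pattern there is $\alpha\in\mathbb R^n$ such that $\alpha_{S_n}=0$, $\frac1n\sum_s\alpha_s\ge\gamma(n,m)$, and $Q_t(\alpha)\le1/4$ for all $t$.*

*Proof.* Let $R=10D^2+24m$ and
$$\mathcal C=\Big\{h\in\mathbb R^n:\ h_{S_n}=0,\ \frac1n\sum_sh_s\ge\log\frac n{3m}\Big\}.$$
We first show that for every probability vector $p$ on $[n]$ with positive entries, some $h\in\mathcal C$ satisfies
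$$\sum_tp_tQ_t(h)\le R.\tag{4}$$

*Step 1: lifetimes.* Let $y_s=p_1+\dots+p_{s-1}$, so that $y_1=0$ and $y_{n+1}=1$. The rounds $t$ with $s\in B_t$ form an interval $\{s,\dots,d_s\}$. Define
$$\ell_s=\begin{cases}y_{d_s+1}-y_s,&s\notin S_n,\\1,&s\in S_n,\end{cases}\qquad h_s=-\log\ell_s.$$
In both cases $\ell_s\ge y_{d_s+1}-y_s>0$. Moreover,
$$\sum_s\ell_s\le\sum_tp_t|B_t|+|S_n|\le2m+1\le3m.\tag{5}$$
By Jensen's inequality, $h\in\mathcal C$.

*Step 2: interpolation.* For a dyadic interval $J$, let $y_J^-=y_{\min J}$ and $y_J^+=y_{1+\max J}$. For $t\in[n]$ and $z\in(y_t,y_{t+1})$, define
$$v_z=-\sqrt3\,(\log z)\,e_\star+\sqrt{3D}\sum_{J\subseteq[t-1]}\Big(\log\frac{z-y_J^-}{z-y_J^+}\Big)e_J+\sum_{s\in B_t}\frac1{\beta_s}\Big(\log\frac{z-y_s}{\ell_s}\Big)e'_s.$$
Fix $s\in B_t$. Every $J\in\mathcal D_s$ lies in $[t-1]$, and the corresponding intervals $[y_J^-,y_J^+]$ tile $[0,y_s]$. The sum over $\mathcal D_s$ telescopes, so
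$$\langle v_z,\psi_s\rangle=-\log z+\log\frac z{z-y_s}+\log\frac{z-y_s}{\ell_s}=h_s.$$
Thus $Q_t(h)\le\|v_z\|^2$ for all $z\in(y_t,y_{t+1})$, an interval of length $p_t$.

*Step 3: integration.* We use
$$\int_0^1\log^2x\,dx=2,\qquad\int_0^\infty\log^2(1+1/x)\,dx=\int_0^\infty\frac{2v\,dv}{e^v-1}=\frac{\pi^2}3.$$
The coordinate $e_J$ appears in $v_z$ only when $z>y_J^+$. The coordinate $e'_s$ appears only when $0<z-y_s<\ell_s$. Since $\beta_s^{-2}\le3$,
$$\sum_tp_tQ_t(h)\le\int_0^1\|v_z\|^2dz\le6+\pi^2D\sum_J(y_J^+-y_J^-)+6\sum_s\ell_s.$$
Dyadic intervals of the same length are disjoint, so $\sum_J(y_J^+-y_J^-)\le D$. By (5), the right side is at most $6+\pi^2D^2+18m\le R$. This proves (4).

*Step 4: all rounds at once.* For an arbitrary probability vector $p$, apply (4) to $(1-\theta)p+\theta\mathbf 1/n$ and let $\theta\to0$. Since $Q_t\ge0$, we get $\inf_{h\in\mathcal C}\sum_tp_tQ_t(h)\le R$.

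This objective is linear in $p$ on a compact simplex, and convex and continuous in $h$ on a convex set. The minimax theorem (Sion, 1958) therefore gives
$$\inf_{h\in\mathcal C}\max_tQ_t(h)\le R.$$
Since $t\in B_t$ and $\|\psi_t\|=1$, we have $Q_t(h)\ge h_t^2$. The function $\max_tQ_t$ is thus coercive, and it attains its infimum on the closed set $\mathcal C$ at some $h^\star$. Take $\alpha=h^\star/(2\sqrt R)$. ∎

**Completion.** Given a storage pattern and the vector $\alpha$ of Lemma B.2, let
$$\Gamma_t=\begin{pmatrix}1&\alpha_{B_t}^\top\\\alpha_{B_t}&G_{B_t}\end{pmatrix}.$$
This matrix is positive definite, because its Schur complement is $1-Q_t(\alpha)\ge3/4$.

We define jointly Gaussian variables $U,Y_1,\dots,Y_n$ in order. Draw $U\sim\mathcal N(0,1)$. In round $t$, using fresh randomness, draw $Y_t$ from its conditional law given $(U,Y_{S_{t-1}})$ under $\mathcal N(0,\Gamma_t)$. The matrices $\Gamma_{t-1}$ and $\Gamma_t$ assign the same covariance to $(U,Y_{S_{t-1}})$. By induction,
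$$(U,Y_{B_t})\sim\mathcal N(0,\Gamma_t)\quad\text{for every }t.\tag{6}$$
The covariance matrix of all $n+1$ variables is the Gram matrix of some unit vectors $u,\phi_1,\dots,\phi_n\in\mathbb R^{n+1}$. By (6), $\langle u,\phi_s\rangle=\alpha_s$ for all $s$, and $\langle\phi_s,\phi_{s'}\rangle=G_{ss'}$ whenever $s$ and $s'$ lie in a common $B_t$.

**Conclusion.** Run the algorithm on $\psi_1,\dots,\psi_n$ and apply the construction above to its storage pattern. By induction on $t$, the algorithm sees the same kernel values on $\phi_1,\dots,\phi_n$ and keeps the same sets. Lemma B.2 now gives both claimed properties of $u$. Taking the inner product of the error vector with $u$ bounds the mean error from below. ∎

### B.4 Proof of Theorem 4.1

The tier in Step 1 of the algorithm always exists, since only finitely many merges have run.

**Step 1: one selection.** Suppose $V\succ0$, and let $\rho=\delta g\le\eta/2$. The matrix $\bar C=C_a/\operatorname{tr}C_a$ is a convex combination of the matrices $\hat\phi\hat\phi^\top$ of the input. By the greedy choice, $\operatorname{tr}(V^{-1}\bar C)\le g$.

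Let $V_1=V+\delta\hat\phi\hat\phi^\top$, so that $\det V_1=(1+\rho)\det V$. The positive semidefinite matrix $E=\delta(1-\eta)V_1^{-1/2}\bar CV_1^{-1/2}$ has trace at most $(1-\eta)\rho<1$. The updated matrix $V_2=V_1^{1/2}(I-E)V_1^{1/2}$ is therefore positive definite. Using $\det(I-E)\ge1-\operatorname{tr}E$,
$$\frac{\det V_2}{\det V}\ge(1+\rho)\big(1-(1-\eta)\rho\big)\ge1+\eta\rho-\rho^2\ge1+\frac{\eta\rho}2.$$
So no step decreases $\log\det V$, and a full step increases it by at least $\log(1+\eta^2/4)\ge\eta^2/5$.

**Step 2: one chain.** We argue by induction on the order in which merges run. A completed merge preserves $\sum w\|\phi\|^2$. By Lemma B.1(2), this sum is at most $2^jb$ on the input of a merge of level $j$. Hence $\operatorname{tr}C_a\le b$.

Fix a chain and a tier $i$. Each merge of tier $i$ in the chain starts from the final matrix of the previous one, and the first starts from $\lambda_iI$. Together they form a single run of the update analyzed in Step 1, so $V$ stays positive definite.

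A step increases $\operatorname{tr}V$ by $\eta\delta$. Throughout the run, therefore, $\operatorname{tr}(V-\lambda_iI)\le\eta bL=b/2$. Since $\log x\le x-1$,
$$\log\det(V/\lambda_i)\le\frac b{2\lambda_i}.$$
The run has at most $5b/(2\eta^2\lambda_i)=M_i$ full steps. A step that is not full ends its merge. So every merge terminates and outputs at most $f_a+1$ points.

We have shown that, summing over the merges of tier $i$ in any chain,
$$\sum_af_a\le M_i,\qquad\sum_aZ_a\succeq-\lambda_iI.\tag{7}$$

**Step 3: memory.** Suppose that $\tau$ epochs have been processed. Consider the merges of tier $i$ that are recent at $\tau$, if there are any. Let $a=(j,k)$ be one of lowest level.

- Those that ran before $a$ were also recent at $k$ and have level at least $j$. They are counted in the load seen by $a$, so they contribute at most $16M_i$ full steps.
- The merge $a$ itself contributes at most $M_i$.
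- Those that ran after $a$ did so in epochs that are multiples of $2^j$ in $[k,k+4\cdot2^j)$. There are four such epochs. The merges of one epoch lie in one chain, so by (7) they contribute at most $4M_i$ in total.

By Lemma B.1(3), the number of stored points is at most
$$2b+4L+21\sum_{i\ge0}M_i=2b+4L+42M_0=O(L^2/\varepsilon).$$

**Step 4: high tiers are rare.** Let $N=\lfloor t/b\rfloor$. The theorem is trivial for $N=0$, so assume $N\ge1$. Let $T_i$ be the union of the windows of all merges of tier $i$ run so far. Then $|T_0|\le2N$. By (7) and Lemma B.1(4),
$$\sum_{a\text{ of tier }i}f_a|W_a|\le M_i|T_i|.$$

Take $\tau\in T_{i+1}$, say $\tau\in W_{(j,k)}$ where $(j,k)$ has tier $i+1$. This merge saw a load above $16M_i$ in tier $i$. Each merge $(j',k')$ counted in that load has $j'\ge j$ and $k'\le k<k'+4\cdot2^{j'}$. Both $k$ and $k'+4\cdot2^{j'}$ are multiples of $2^j$. Hence
$$k'\le\tau<k+2^j\le k'+4\cdot2^{j'},$$
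which means that $(j',k')$ is also recent at $\tau$.

Any merge $a$ is recent at exactly $4|W_a|$ values of $\tau$. Summing over $\tau\in T_{i+1}$ gives
$$16M_i|T_{i+1}|\le4\sum_{a\text{ of tier }i}f_a|W_a|\le4M_i|T_i|.$$
Thus $|T_i|\le2N\cdot4^{-i}$, and
$$\Lambda:=\sum_i\lambda_i|T_i|\le4N\lambda_0\le\varepsilon t/2.$$

**Step 5: error.** A merge of tier $i$ belongs to $\mathcal A_\tau$ only if $\tau\in T_i$. So (3) and (7) give, for every level $j$,
$$\sum_{a\text{ of level}\ge j}|W_a|Z_a\succeq-\Lambda I.\tag{8}$$
By construction,
$$|W_a|Z_a=\sum_{\text{output}}w\phi\phi^\top-(1-\eta)\sum_{\text{input}}w\phi\phi^\top.$$

Fix a unit vector $u$, and call $\sum w\langle u,\phi\rangle^2$ the *energy* of a weighted set. Let $\pi_l$ be the total energy of the inputs of all merges of level $l$ so far, so that $\pi_l=0$ for $l\ge L$. Let $q_l$ be the current energy of $P_l$.

The outputs of level $l$ have total energy $\pi_{l+1}+q_{l+1}$. Hence (8) gives
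$$\sum_{l\ge j}\big(\pi_{l+1}+q_{l+1}-(1-\eta)\pi_l\big)\ge-\Lambda.$$
The sum telescopes to
$$\pi_j\le\eta\sum_{l\ge j}\pi_l+\sum_{l>j}q_l+\Lambda.$$
Taking the maximum over $j$ and using $\eta L=1/2$, we get $\max_j\pi_j\le2\sum_{l\ge1}q_l+2\Lambda$. The energy of the stream is therefore
$$\pi_0+q_0\le2\sum_{l\ge0}q_l+\varepsilon t.$$
This holds for every unit vector $u$, which proves the theorem. ∎

### B.5 Proofs of Corollary 3.3 and Theorem 4.2

**Upper bounds.** Theorem 3.1 solves the first problem of Corollary 3.3. It solves the second by the Cauchy–Schwarz inequality in feature space. It solves the third when applied to the kernel $\kappa^2$, whose features are $\phi\phi^\top$ under the Frobenius inner product. Theorem 4.1 gives the upper bound in Theorem 4.2.

**Lower bounds on the error.** Let $n\ge9m$ and $\gamma=\gamma(n,m)$.

*Nyström error.* By (1), Theorem 3.2, and Jensen's inequality, the error is at least $\frac1n\sum_t\langle u,\phi_t\rangle^2\ge\gamma^2$.

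*Gaussian density.* Inner products determine Gaussian kernel values, so Theorem 3.2 applies to the algorithm run on the points $x_t=\phi_t$. Let $u'\in\mathbb R^{n+2}$ be a unit vector orthogonal to all of them. Both $u$ and $u'$ have kernel value $e^{-1}$ with every stored point, so they receive the same estimate. The true value at $u'$ is $e^{-1}$. The true value at $u$ is
$$\frac1n\sum_te^{\langle u,\phi_t\rangle-1}\ge e^{-1}(1+\gamma).$$
One of the two errors is at least $\gamma/(2e)$.

*Covariance.* Apply Theorem 3.2 to the algorithm run on the unit vectors $(\phi_t,1)/\sqrt2$. Let $C$ be the sum of their outer products. The vector $\bar u=(u,0)$ is orthogonal to the stored features, so $\widetilde C\bar u=0$. The last coordinate of $C\bar u$ is at least $n\gamma/2$. Hence $\|C-\widetilde C\|\ge n\gamma/2$.

**From error to budget.** Let $\nu=\varepsilon^2$ for Corollary 3.3 and $\nu=\varepsilon$ for Theorem 4.2. Put $y=\nu n\ge2$. We must show that $\nu m=\Omega(\log^2y)$.

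This is immediate if $m>n/9$ or if $\nu m>\sqrt y$. Otherwise $n/m\ge\sqrt y$, and the bounds above give $\gamma^2\le4e^2\nu$. For $\nu$ below a universal constant, (2) then forces
$$\frac{c^2\log^2(n/m)}m\le4e^2\nu.$$
Since $\log(n/m)\ge\frac12\log y$, the claim follows. ∎

### B.6 Proof of Theorem A.1

We use Gaussian reverse hypercontractivity (Borell, 1982; see Mossel et al., 2006, for the two-function form). Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E[X'X^\top]=\rho I$ and $|\rho|\le1/2$. Then all nonnegative measurable $f,f'$ satisfy
$$\mathbb E[f(X)f'(X')]\ge\big(\mathbb E\sqrt{f(X)}\big)^2\big(\mathbb E\sqrt{f'(X')}\big)^2.$$
For functions with values in $[0,1]$, this implies
$$\mathbb E[f(X)f'(X')]\ge\big(\mathbb Ef(X)\cdot\mathbb Ef'(X')\big)^2.\tag{9}$$

We feed the algorithm $\phi_t=Y_t/(2\sqrt d)$ for random vectors $Y_t\in\mathbb R^d$. Its update rules are extended in any measurable way to inputs outside the unit ball. A *transcript* is the sequence of its states and stored index sets.

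**Step 1: a likely transcript.** In round $t$, let $S_{t-1}$ be the set actually stored. Draw the coordinates of $Y_t$ independently, each from the conditional law under $\mathcal N(0,G_{B_t})$ given the corresponding coordinates of $Y_{S_{t-1}}$. Some transcript has probability
$$\theta\ge2^{-n(\sigma+m+1)}.$$

Fix this transcript and its storage pattern. Let $F_t(Y_{B_t})$ be the indicator that the algorithm, started from the prescribed state after round $t-1$, makes the prescribed move in round $t$. The transcript occurs exactly when $\prod_tF_t=1$.

Let $\mathbb P_0$ be the law obtained by drawing each $Y_t$ as above, but always with the fixed storage pattern. The two sampling rules agree along the fixed transcript, so $\mathbb E_0\prod_tF_t=\theta$. Define $g_0=1$ and
$$g_t(Y_{S_t})=\mathbb E_0[g_{t-1}F_t\mid Y_{S_t}].$$
Under $\mathbb P_0$, the vector $Y_t$ is independent of the past given $Y_{S_{t-1}}$. Hence $g_t=\mathbb E_0[\prod_{r\le t}F_r\mid Y_{S_t}]$, and $\mathbb E_0g_n=\theta$.

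**Step 2: the transcript survives the hidden direction.** Take $\alpha$ from Lemma B.2 for the fixed pattern. Let $\mathbb P_1$ be the law of $U,Y_1,\dots,Y_n\in\mathbb R^d$ whose coordinates are independent copies of the process in (6). Each $Y_{B_t}$ has the same law under $\mathbb P_0$ and $\mathbb P_1$.

We claim that every measurable $H=H(U,Y_{S_t})$ with values in $[0,1]$ satisfies
$$\mathbb E_1\Big[H\prod_{r\le t}F_r\Big]\ge\big(\mathbb E_1[Hg_t]\big)^{2^t}.\tag{10}$$
For $t=0$ this is an equality. For $t\ge1$, apply the induction hypothesis to the function $\mathbb E_1[HF_t\mid U,Y_{S_{t-1}}]$. Since $Y_t$ is independent of the past given $(U,Y_{S_{t-1}})$, we obtain
$$\mathbb E_1\Big[H\prod_{r\le t}F_r\Big]\ge\big(\mathbb E_1[Hg_{t-1}F_t]\big)^{2^{t-1}}.$$
It remains to show that $\mathbb E_1[Hg_{t-1}F_t]\ge(\mathbb E_1[Hg_t])^2$. Put
$$\xi=\mathbb E_1[U\mid Y_{B_t}]-\mathbb E_1[U\mid Y_{S_t}],\qquad\xi'=U-\mathbb E_1[U\mid Y_{B_t}].$$
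The vector $\xi$ is independent of $Y_{S_t}$, and its coordinates have variance at most $Q_t(\alpha)\le1/4$. The vector $\xi'$ is independent of $Y_{B_t}$, and its coordinates have variance $1-Q_t(\alpha)\ge3/4$. So the coordinatewise correlation between $\xi$ and $\xi+\xi'$ is at most $1/2$.

Now condition on $Y_{S_t}$. Then $H$ is a function of $\xi+\xi'$. We may replace $g_{t-1}F_t$ by its conditional expectation given $(\xi,Y_{S_t})$, whose mean given $Y_{S_t}$ is $g_t$. By (9),
$$\mathbb E_1[Hg_{t-1}F_t\mid Y_{S_t}]\ge\big(g_t\,\mathbb E_1[H\mid Y_{S_t}]\big)^2.$$
If $\xi$ is identically zero, the same inequality follows from independence. Taking expectations and applying Jensen's inequality proves (10).

Setting $t=n$ and $H=1$ shows that the fixed transcript has probability at least $\theta^{2^n}$ under $\mathbb P_1$.

**Step 3: a typical realization.** Let $\zeta\in(0,1/(12n)]$ be a tolerance that depends only on $n$. Consider the vectors $\tilde u=U/\sqrt d$ and $\tilde y_t=Y_t/\sqrt d$. By Bernstein's inequality, all their inner products are within $\zeta$ of their expectations, except with probability at most $2(n+1)^2e^{-c'\zeta^2d}$ for a universal $c'>0$.

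For a suitable $d_0(n)$ and all $d\ge d_0(n)(\sigma+1)$, this probability is smaller than $\theta^{2^n}$. Hence some realization satisfies all these estimates and also produces the fixed transcript. Its inputs $\phi_t=\tilde y_t/2$ lie in the unit ball.

The Gram matrix of $(\tilde y_s)_{s\in S_n}$ has least eigenvalue at least $1/3-n\zeta\ge1/4$. Also $|\langle\tilde u,\tilde y_s\rangle|\le\zeta$ for $s\in S_n$. The projection of $\tilde u$ onto the span of these vectors therefore has norm at most $2\zeta\sqrt m$.

Let $u'$ be the remaining component of $\tilde u$. It is orthogonal to the stored vectors, its norm is at most $\sqrt{1+\zeta}$, and
$$\frac1n\sum_t\langle u',\tilde y_t\rangle\ge\gamma(n,m)-\zeta-2\zeta\sqrt{m(1+\zeta)}.$$
By (2), we can choose $\zeta$, depending only on $n$, so that the right side is at least $\frac12\gamma(n,m)\sqrt{1+\zeta}$. Then $u=u'/\|u'\|$ has the claimed properties. ∎

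## C Related Work

**Deterministic streaming summaries.** Merge-and-reduce goes back to Bentley and Saxe (1980) and Matoušek (1995). Karnin and Liberty (2019) apply it to learning problems, including kernel density estimation. With greedy halving in a Hilbert space it stores $O(\varepsilon^{-2}\log^3(\varepsilon^2n))$ points, which is the closest earlier upper bound we know. Braverman et al. (2020) use merge-and-reduce with deterministic sparsification for matrix problems, again with polylogarithmic overhead.

The closest earlier negative result is that of Ghashami and Phillips (2014), which concerns one way of adapting Frequent Directions. Cormode and Veselý (2020) prove an $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ bound for comparison-based quantile summaries by recursively refining an ordered set. Our lower bound uses a different argument and has a different power of the logarithm.

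**Kernel approximation.** Kernel herding (Chen et al., 2010) is deterministic but needs access to the target mean. Kernel thinning (Dwivedi and Mackey, 2024), ridge leverage sampling (Musco and Musco, 2017; Calandriello et al., 2017), and streaming kernel PCA with random features (Ghashami et al., 2016) are randomized.

Cesa-Bianchi et al. (2015) and Fernández et al. (2019) prove lower bounds on the number of kernel evaluations. Bhattacharjee et al. (2024) study deterministic spectral approximation from few matrix entries. These works allow any entry to be read at any time, whereas our bounds come from the loss of access to discarded points.

**Borrowed tools.** Greedy selection of signs is a standard vector-balancing argument. Selecting the point of largest leverage is Wynn's (1970) rule for D-optimal design. Wei et al. (2026) apply that rule to past points at fixed intervals, so that one log-determinant increment bounds the leverage of a whole block. Step 1 of Appendix B.4 uses the same domination. Maintaining a barrier with multiplicative slack follows Batson et al. (2012) and Cohen et al. (2016).

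In the lower bound, the completion step is a case of the chordal completion theorem of Grone et al. (1984), and the dyadic features are those of the binary-tree mechanism for prefix sums (Dwork et al., 2010). The idea of an adversary that makes heavily queried points atypical appears in Chang's (2017) lower bound for metric medians.
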